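# Dual Problems of Lagrange without Strict Feasibility

Claude

*Autonomous unpublished manuscript*

## Introduction.

Rockafellar's duality theorem for convex problems of Lagrange over arcs of bounded variation requires strict feasibility: one of the two problems must have an absolutely continuous arc of finite cost that never touches the boundary of its state constraint. We keep his standing assumptions on the Hamiltonian and the state constraints, but replace this requirement by a weaker one that is local in time. Each problem has a set of degenerate times, which is a finite union of intervals and is empty exactly when the problem is strictly feasible. If both problems are feasible and no time is degenerate for both, the optimal value functions are conjugate up to closure. In dimension two or more, a single common degenerate time can produce a gap. For feasible problems there are no such times if the two state constraints never have orthogonal directions of recession, which is always the case in dimension one. Local forms of the approximation theorem and of the Hamiltonian necessary condition are obtained outside the degenerate set.

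## 1. Lagrange Problems and Strict Feasibility.

Let $I=[t_0,t_1]$, and let $L$ be a proper convex Lebesgue-normal integrand on $I\times R^n\times R^n$. Its Hamiltonian and dual Lagrangian are

$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\},\qquad M(t,p,q)=\sup_{x,v}\{p\cdot v+q\cdot x-L(t,x,v)\}.$$

We write $X(t)$ for the *closure* of $\{x\mid L(t,x,v)<\infty\text{ for some }v\}$, and $P(t)$ for the corresponding set for $M$. The support functions of $P(t)$ and $X(t)$ are denoted by $r_L(t,\cdot)$ and $r_M(t,\cdot)$, respectively. The following assumptions of [1] are in force throughout.

$(S_1)$ The multifunctions $X$ and $P$ have closed graphs.

$(S_2)$ The sets $X(t)$ and $P(t)$ have nonempty interior for every $t$.

$(S_3)$ If $x\in\operatorname{int}X(t)$ and $p\in\operatorname{int}P(t)$, then $H(\cdot,x,p)$ is summable on a neighborhood of $t$ in $I$.

These assumptions pass to subintervals and are symmetric in $L$ and $M$ [1, §5]. Every definition and statement below therefore has a counterpart with $L$ and $M$ exchanged.

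An *arc* on $[a,b]\subset I$ is an $R^n$-valued function of bounded variation, taken right continuous on $(a,b)$. It may jump at $a$ and $b$; we put $x(a-)=x(a)$ and $x(b+)=x(b)$. If $\xi\,d\theta$ is the singular part of $dx$, the cost of $x$ is

$$J_L(x;a,b)=\int_a^bL(t,x,\dot x)\,dt+\int_{[a,b]}r_L(t,\xi)\,d\theta. \tag{1.1}$$

Here and below $\infty-\infty=+\infty$. The arc is *feasible* if its cost is less than $+\infty$. Its one-sided limits then lie in $X(t)$, although $x(a)$ and $x(b)$ need not. It is *strictly feasible* if it is feasible, absolutely continuous, and in $\operatorname{int}X(t)$ for every $t$.

Let $f_L^{\mathcal B}[a,b](x_0,x_1)$ be the infimum of (1.1) over arcs from $x_0$ to $x_1$, and let $f_L^{\mathcal A}[a,b]$ be the same infimum over absolutely continuous arcs. Let $f_L[a,b]$ equal $f_L^{\mathcal B}[a,b]$ on $X(a)\times X(b)$ and $+\infty$ elsewhere. The interval is omitted from the notation when it is $I$.

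Cutting an arc at an interior time preserves the total cost. Joining two arcs at a common endpoint does not increase it, because $r_L(t,\cdot)$ is sublinear. Hence

$$f_L[a,c](x,z)=\inf_y\{f_L[a,b](x,y)+f_L[b,c](y,z)\},\qquad a<b<c, \tag{1.2}$$

and likewise for $f_L^{\mathcal B}$. The appropriate conjugate for functions of endpoint pairs is

$$f^\#(p_0,p_1)=\sup_{x_0,x_1}\{x_1\cdot p_1-x_0\cdot p_0-f(x_0,x_1)\}. \tag{1.3}$$

If $f$ is proper and convex, $f^{\#\#}$ is its lower semicontinuous hull $\operatorname{cl}f$.

Arcs $x$ and $p$ satisfy the *extended Hamiltonian condition* if:

- $(-\dot p,\dot x)\in\partial H(t,x,p)$ almost everywhere, in the sense of subgradients of saddle functions;
- $x(t\pm)\in X(t)$ and $p(t\pm)\in P(t)$ for every $t$;
- the densities of the singular parts of $dp$ and $dx$ are normal to $X(t)$ at $x(t\pm)$ and to $P(t)$ at $p(t\pm)$, respectively, almost everywhere for those singular measures.

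We use three results of [1].

**(R1)** [1, Theorems 1 and 2, Proposition 6]. The functionals $J_L$ and $J_M$ are convex and never $-\infty$. If $x(a)\in X(a)$ and $x(b)\in X(b)$, then

$$J_L(x;a,b)+J_M(p;a,b)\ge x(b)\cdot p(b)-x(a)\cdot p(a). \tag{1.4}$$

If also $p(a)\in P(a)$ and $p(b)\in P(b)$, equality is equivalent to the extended Hamiltonian condition on $[a,b]$.

**(R2)** [1, Propositions 5 and 7]. The multifunctions $X$ and $P$ are continuous. If $z\in\operatorname{int}X(t)$, there are summable functions $v$ and $\beta$ on a neighborhood of $t$ with $L(s,z,v(s))\le\beta(s)$.

**(R3)** [1, Theorem 3]. Suppose $L$ has a strictly feasible arc. Then $f_L=f_L^{\mathcal A}$ on $\operatorname{ri}\operatorname{dom}f_L$, the infimum defining $f_M^{\mathcal B}$ is always attained, and

$$f_M^{\mathcal B}=f_L^\#,\qquad f_M=(f_L^{\mathcal B})^\#. \tag{1.5}$$

Result (R3), which followed the treatment of state constraints in [2], is the theorem to be extended. The closest later work is that of Pennanen and Perkkiö [3]. They weaken the continuity assumptions and allow perturbations by measures, but their theorems on existence and absence of a gap still assume a strictly feasible dual arc [3, Theorems 3.1 and 3.4]. Hermosilla and Wolenski [4] develop a method of characteristics for such problems. Shindin and Weiss [5] dispense with strict feasibility for a class of continuous linear programs with constant coefficients. In general, a gap can occur when strict feasibility fails on both sides, even in finite-dimensional convex programming [6].

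Our aim is to let strict feasibility fail for both $L$ and $M$, provided the failures occur at different times. We do not weaken $(S_1)$–$(S_3)$. The main result is Theorem 2. Theorem 3 verifies its hypothesis from the shape of $X(t)$ and $P(t)$, Theorem 4 shows that the hypothesis is sharp, and Theorem 5 localizes the remaining conclusions of [1]. The proofs invoke (R3) only on short intervals, where its hypothesis is automatic.

## 2. Short Intervals.

The following construction is a local form of the one in [1, Proposition 5].

**Proposition 1.** *Let $z\in\operatorname{int}X(t)$. There are $\varepsilon>0$, a constant $C$, and a compact interval $U$ that is a neighborhood of $t$ in $I$, with the following properties.*

(a) *Through every $(s,y)$ with $s\in U$ and $|y-z|<\varepsilon$ there passes a strictly feasible arc on $U$.*

(b) *Every arc $p$ on an interval $[a,b]\subset U$ satisfies*

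$$\varepsilon\operatorname{Var}p\le J_M(p;a,b)+C(1+|p(a)|+|p(b)|). \tag{2.1}$$

**Proof.** Choose a simplex in $\operatorname{int}X(t)$ containing a ball $|y-z|\le2\varepsilon$. Apply (R2) to its vertices and interpolate affinely. This gives summable functions $A,c,\beta$ on an interval $U$ such that

$$L(s,y,A(s)y+c(s))\le\beta(s)\quad\text{when }|y-z|\le2\varepsilon.$$

Let $\rho(s)$ be the maximum of $|A(s)y+c(s)|$ on this ball, and shrink $U$ until $\int_U\rho\le\varepsilon$. The solutions of $\dot y=Ay+c$ then furnish (a). Moreover,

$$M(s,p,q)\ge z\cdot q+2\varepsilon|q|-\rho(s)|p|-\beta(s),\qquad r_M(s,q)\ge z\cdot q+2\varepsilon|q|.$$

Integrating and using $|p(s)|\le|p(a)|+\operatorname{Var}p$ gives (b). ∎

Call an interval *short* if it lies in such a $U$ for $L$ and also in one for $M$. By compactness we may fix $\delta>0$ such that all subintervals of length at most $\delta$ are short. On a short interval (R3) applies to both Lagrangians. Thus $f_L[a,b]$ and $f_M^{\mathcal B}[a,b]$ are closed proper convex functions, and

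$$f_M^{\mathcal B}[a,b]=f_L[a,b]^\#,\qquad f_L[a,b]=f_M^{\mathcal B}[a,b]^\#. \tag{2.2}$$

## 3. Degenerate Times.

Impose end conditions $x(t_0)\in C_0$ and $x(t_1)\in C_1$, where $C_0$ and $C_1$ are nonempty convex sets. An end is *free* if its set is $R^n$. The problem is *feasible* if some feasible arc satisfies the end conditions.

Let $K(t)=\operatorname{dom}r_L(t,\cdot)$, the convex cone of jumps of finite cost. A feasible arc on the one-point interval $[t,t]$ will mean a jump belonging to $K(t)$. Define

$$\begin{aligned}
R^-(t)&=\{z\in X(t)\mid\text{some feasible arc on }[t_0,t]\text{ leads from }C_0\text{ to }z\},\\
R^+(t)&=\{z\in X(t)\mid\text{some feasible arc on }[t,t_1]\text{ leads from }z\text{ to }C_1\}.
\end{aligned}$$

These sets are convex, and they are nonempty if the problem is feasible. They satisfy

$$(R^-(t)+K(t))\cap X(t)\subset R^-(t),\qquad (R^+(t)-K(t))\cap X(t)\subset R^+(t). \tag{3.1}$$

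We call $t$ *regular* if

$$0\in\operatorname{int}(R^+(t)-R^-(t)), \tag{3.2}$$

and *degenerate* otherwise. Regularity means that the problem remains feasible when any sufficiently small displacement is imposed on the state at time $t$. Such a displacement is an atomic case of the perturbations in [3].

The set of degenerate times is denoted by $D_L(C_0,C_1)$. We write $D_L$ when both ends are free, and $D_L(x_0,x_1)$ when both are fixed. For an infeasible problem the set is all of $I$. Recession cones are denoted by $0^+$.

**Proposition 2.** (a) *If $t$ is regular, then $\operatorname{ri}R^\pm(t)\subset\operatorname{int}X(t)$.*

(b) *If the problem is feasible and $t$ is degenerate, there is a nonzero $\nu\in0^+P(t)$ such that*

$$\nu\cdot z^-\le\nu\cdot z^+\quad\text{for all }z^\pm\in R^\pm(t). \tag{3.3}$$

**Proof.** Omit $t$ from the notation and put $E=R^+-R^--K$. Suppose $0\in\operatorname{int}E$, as is the case when $t$ is regular.

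If $R^+$ missed $\operatorname{int}X$, so would $R^+-K$, by (3.1). Separating these two sets, and using $R^-\subset X$, would put $E$ in a half-space with $0$ on its boundary. Hence $R^+$ meets $\operatorname{int}X$, and the same holds for $R^-$. It follows that $\operatorname{ri}R^\pm\subset\operatorname{int}X$ [7, Corollary 6.5.2]. This proves (a).

Still assuming only $0\in\operatorname{int}E$, we show that $t$ is regular. By [7, Corollary 6.6.2] we can write $0=\bar z^+-\bar z^--\bar k$ with $\bar z^\pm\in\operatorname{ri}R^\pm$ and $\bar k\in K$. Given $w=z^+-z^--k\in E$, form the convex combination of the two triples with weight $\lambda$ on the second. Then

$$z_\lambda^-+k_\lambda=z_\lambda^+-\lambda w.$$

For small $\lambda>0$ this point lies in $X$, and hence in $R^-$ by (3.1). Thus $\lambda w\in R^+-R^-$. The convex set $R^+-R^-$ is therefore absorbing, which gives (3.2).

At a degenerate time, then, there is $\nu\ne0$ with $\nu\cdot w\ge0$ on $E$. This gives (3.3) and shows that $\nu$ belongs to the polar of $K$. That polar is $0^+P$ [7, Corollary 14.2.1]. ∎

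**Proposition 3.** *Let $a<b$, where each of $a,b$ is a regular time or an end of $I$. Consider the problem on $[a,b]$ that retains the given conditions at ends of $I$ and leaves any new end free. Every time regular for this problem is regular for the original one.*

**Proof.** Let $t$ be such a time. There is nothing to prove if $t$ is a new end. We treat the case $t_0<a<t<b<t_1$; if $a=t_0$ or $b=t_1$, the corresponding outer piece is omitted.

Consider quadruples of feasible arcs on $[t_0,a]$, $[a,t]$, $[t,b]$, $[b,t_1]$ that satisfy the end conditions and whose values at $a,t,b$ satisfy the state constraint. Their mismatches $(u,w,u')$ at these three times form a convex set $G$.

Regularity of $a$ and $b$ shows that $G$ contains $(u,0,0)$ and $(0,0,u')$ for all small $u,u'$. The hypothesis on $t$ shows that for every small $w$ it contains some $(u,w,u')$. A convex combination of this point with $(-\lambda u,0,0)$ and $(0,0,-\lambda u')$, for small $\lambda>0$, has the form $(0,\mu w,0)$ with $\mu>0$. Hence $R^+(t)-R^-(t)$ is absorbing. ∎

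**Theorem 1.** *Assume $(S_1)$–$(S_3)$, and suppose the problem with end conditions $C_0,C_1$ is feasible. Then $D_L(C_0,C_1)$ is a union of finitely many disjoint closed intervals. Each such interval $[a,b]$ has the following properties.*

(a) *Its length is at least $\delta$, unless it contains an end of $I$ that is not free.*

(b) *If $a>t_0$ or the left end is free, then $R^+(a)\cap\operatorname{int}X(a)=\emptyset$. If $b<t_1$ or the right end is free, then $R^-(b)\cap\operatorname{int}X(b)=\emptyset$.*

**Proof.** We first show that

$$z\in R^\pm(t)\cap\operatorname{int}X(t)\quad\Longrightarrow\quad \lim_{s\to t}\operatorname{dist}(z,R^\pm(s))=0. \tag{3.4}$$

By reversal of time it suffices to consider $R^-$. For $s>t$, continue from $z$ along the arc of Proposition 1(a).

For $s_i\uparrow t$, take a feasible arc $x$ on $[t_0,t]$ from $C_0$ to $z$, and put $k=z-x(t-)\in K(t)$. Since $P(s_i)\to P(t)$, the support functions epi-converge, by Wijsman's theorem [8, Theorem 11.34]. There are consequently $k_i\in K(s_i)$ with $k_i\to k$. The points $x(s_i)+k_i$ converge to $z$. They eventually lie in $X(s_i)$ by Proposition 1(a), and hence in $R^-(s_i)$. This proves (3.4).

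If $t$ is regular, Proposition 2(a) allows us to write the vertices of a small simplex about $0$ as differences of points to which (3.4) applies. For $s$ near $t$, the set $R^+(s)-R^-(s)$ then contains a simplex with $0$ in its interior. Thus the degenerate set is closed.

Suppose one of its components has length less than $\delta$ and contains no end of $I$ that is not free. It lies in a short interval each of whose ends is a regular interior time or a free end of $I$. On that interval, with both ends free, every time is regular by Proposition 1(a). This contradicts Proposition 3. Assertion (a) follows, as does the finiteness of the number of components.

For (b), suppose $z\in R^+(a)\cap\operatorname{int}X(a)$. If $a=t_0$ is a free end, then $R^-(a)=X(a)$, so $a$ is regular. If $a>t_0$, take a regular $s\in(t_0,a)$ close to $a$. For the problem on $[s,t_1]$ with free left end, the set $R^-(a)$ contains a ball about $z$, by Proposition 1(a). Proposition 3 again makes $a$ regular. Both cases are contradictions. The argument at $b$ is the same. ∎

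**Corollary 1.** *If $x$ is a feasible, absolutely continuous arc, then $D_L$ lies in the convex hull of its contact set $\{t\mid x(t)\notin\operatorname{int}X(t)\}$.*

**Proof.** By Theorem 1(b), both ends of every component of $D_L$ belong to the contact set. ∎

In particular, strict feasibility implies $D_L=\emptyset$. The converse will follow from Theorem 5(a).

## 4. Conjugacy of the Optimal Value Functions.

A *link* is a proper convex function of a left and a right argument in $R^n$. A *chain* is a finite sequence of links $F_1,\dots,F_m$. Its first link may lack a left argument, and its last may lack a right argument.

The product $F_1\circ\dots\circ F_m$ is formed by matching the two arguments at each junction, adding the links, and minimizing over the matched arguments. The operation $\#$ is defined by (1.3) with any missing terms omitted; for a function with no arguments it is a change of sign.

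A junction is *loose* if, for every small $w$, all links can be made finite with the two arguments at that junction differing by $w$ and all other junctions matched. The next fact is a form of the rule for the adjoint of a product of bifunctions [7, §38].

**Proposition 4.** *If every junction of a chain is loose, there is a matched choice of arguments that lies in $\operatorname{ri}\operatorname{dom}F_k$ for every $k$. Moreover,*

$$(F_1\circ\dots\circ F_m)^\#=F_1^\#\circ\dots\circ F_m^\#, \tag{4.1}$$

*and the infimum on the right is attained.*

**Proof.** Let $F$ be the sum of the links, with all arguments independent. Let $\Lambda$ be the linear map giving the mismatches at the junctions. Looseness and convexity give $0\in\operatorname{int}\Lambda(\operatorname{dom}F)$. Hence $\ker\Lambda$ meets $\operatorname{ri}\operatorname{dom}F$ [7, Theorem 6.6]. The formula for the conjugate of a sum [7, Theorem 16.4], applied to $F$ and the indicator of $\ker\Lambda$, gives (4.1) with attainment. ∎

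We shall apply this rule to the primal chain on some stretches of time and to the dual chain on the others.

**Proposition 5.** *Let $\ell_0,\ell_1$ be finite convex functions on $R^n$. Put $m_0(p)=\ell_0^*(p)$ and $m_1(p)=\ell_1^*(-p)$, where $*$ is the usual conjugate. If*

$$D_L\cap D_M(\operatorname{dom}m_0,\operatorname{dom}m_1)=\emptyset,$$

*then*

$$\inf_{x_0,x_1}\{\ell_0(x_0)+f_L(x_0,x_1)+\ell_1(x_1)\}
=-\inf_{p_0,p_1}\{m_0(p_0)+f_M^{\mathcal B}(p_0,p_1)+m_1(p_1)\}. \tag{4.2}$$

**Proof.** The two sets of regular times are open in $I$ and cover it. There is therefore a partition $t_0=s_0<\dots<s_N=t_1$ into short closed cells, each contained in one of these sets. Label each cell $L$ or $M$ accordingly. Form two chains:

$$\begin{aligned}
F_0&=\ell_0,&F_k&=f_L[s_{k-1},s_k],&F_{N+1}&=\ell_1,\\
G_0&=m_0,&G_k&=f_M^{\mathcal B}[s_{k-1},s_k],&G_{N+1}&=m_1.
\end{aligned}$$

Give the indices $0$ and $N+1$ the labels of their neighbors. By (2.2), $F_k^\#=G_k$ and $G_k^\#=F_k$ for every $k$. By (1.2), the products $\alpha$ and $\beta$ of the two chains are the two infima in (4.2).

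If $s_j$ is regular for $L$, its junction is loose in the $F$-chain. For $0<j<N$ this follows from (3.2), after deleting any jumps at the free ends. For $j=0,N$ it follows from feasibility and the finiteness of $\ell_0,\ell_1$.

If $s_j$ is regular for the dual problem, its junction is loose in the $G$-chain. This is immediate for $0<j<N$. For $j=0$, a point $z^-\in R_M^-(t_0)$ has the form $c+k$ with $c\in\operatorname{dom}m_0$ and $k\in K_M(t_0)$. If $z^+\in R_M^+(t_0)$, a feasible dual arc leads from $z^+-k$ to $\operatorname{dom}m_1$. Its initial point differs from $c$ by $z^+-z^-$, which can be any small vector. The case $j=N$ is parallel.

If only one label occurs, Proposition 4 applied to the corresponding chain gives $\alpha=-\beta$.

Suppose both labels occur. Then both problems are feasible. Divide the indices into maximal runs with the same label. Let $\Phi_i$ and $\Gamma_i$ be the products of the $F_k$ and of the $G_k$ in the $i$th run, for $i=1,\dots,m$. Neither function is identically $+\infty$, and addition of Fenchel's inequalities gives $\Phi_i^\#\le\Gamma_i$. Hence both are proper.

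Proposition 4 gives $\Gamma_i=\Phi_i^\#$ on a run labeled $L$, and $\Phi_i=\Gamma_i^\#$ on a run labeled $M$. In either case,

$$\Phi_i^\#=\operatorname{cl}\Gamma_i.$$

A time separating two runs is regular for both problems. Thus every junction is loose in both the $\Phi$-chain and the $\Gamma$-chain. Proposition 4 for the $\Phi$-chain gives

$$-\alpha=(\operatorname{cl}\Gamma_1)\circ\dots\circ(\operatorname{cl}\Gamma_m). \tag{4.3}$$

For the $\Gamma$-chain it gives a matched choice of arguments $\bar q$ lying in the relative interior of every domain. For any matched choice $q$, we have by [7, Theorem 7.5]

$$\Gamma_i((1-\lambda)q+\lambda\bar q)\longrightarrow(\operatorname{cl}\Gamma_i)(q)\quad\text{as }\lambda\downarrow0,$$

each function being evaluated at its own arguments. The closures can therefore be dropped from (4.3), and $-\alpha=\beta$. ∎

To pass from optimal values to functions we use Moreau's quadratic regularization. Let $\omega=\frac12|\cdot|^2$, and suppose that proper convex functions $\varphi,\psi$ on a Euclidean space satisfy

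$$\inf_x\{\varphi(x)+\omega(x)-c\cdot x\}=-\inf_p\{\psi(p)+\omega(c-p)\}\quad\text{for all }c. \tag{4.4}$$

By [7, Theorem 16.4], the infimal convolutions of $\varphi^*$ and of $\psi$ with $\omega$ agree. Taking conjugates gives $\varphi^{**}+\omega=\psi^*+\omega$. Thus (4.4) implies $\operatorname{cl}\psi=\varphi^*$.

**Theorem 2.** *Assume $(S_1)$–$(S_3)$.*

(a) *If $L$ and $M$ both have feasible arcs and $D_L\cap D_M=\emptyset$, then*

$$\begin{aligned}
\operatorname{cl}f_M^{\mathcal B}&=f_L^\#,&\qquad\operatorname{cl}f_M&=(f_L^{\mathcal B})^\#,\\
\operatorname{cl}f_L^{\mathcal B}&=f_M^\#,&\operatorname{cl}f_L&=(f_M^{\mathcal B})^\#.
\end{aligned} \tag{4.5}$$

(b) *If $D_L\cap D_M(p_0,p_1)=\emptyset$, then*

$$f_M^{\mathcal B}(p_0,p_1)=\sup_{x_0,x_1}\{x_1\cdot p_1-x_0\cdot p_0-f_L(x_0,x_1)\}. \tag{4.6}$$

*If in addition $p_i\in P(t_i)$ for $i=0,1$, then $f_M(p_0,p_1)=(f_L^{\mathcal B})^\#(p_0,p_1)$.*

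**Proof.** In (a), the four value functions are proper by feasibility and (R1). Apply Proposition 5 with $\ell_i(x)=\omega(x)-c_i\cdot x$. Both dual ends are then free, and (4.2) becomes (4.4) for

$$\varphi=f_L,\qquad\psi(p_0,p_1)=f_M^{\mathcal B}(-p_0,p_1).$$

This proves the first relation in (4.5). The other three follow by exchanging $L$ and $M$ and by taking conjugates.

For (b), take $\ell_0(x)=p_0\cdot x$ and $\ell_1(x)=-p_1\cdot x$. Then $m_i$ is the indicator of $p_i$, and (4.2) is (4.6). If $p_i\in P(t_i)$, then at $(p_0,p_1)$ we have

$$f_M=f_M^{\mathcal B}=f_L^\#\le(f_L^{\mathcal B})^\#\le f_M,$$

the last inequality being (R1). ∎

When $L$ has a strictly feasible arc, the hypothesis of (b) holds for every $(p_0,p_1)$, and (4.6) is the duality formula of (R3). Corollary 1 gives a simple test in other cases.

**Corollary 2.** *Suppose $L$ and $M$ have feasible, absolutely continuous arcs whose contact sets have disjoint convex hulls. Then (4.5) holds.*

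Examples are easily made from Lagrangians of the form

$$L(t,x,v)=\iota_{X(t)}(x)+\sigma_{P(t)}(v),\qquad M(t,p,q)=\iota_{P(t)}(p)+\sigma_{X(t)}(q), \tag{4.7}$$

where $\iota$ denotes an indicator and $\sigma$ a support function. Here $H=0$ on $X(t)\times P(t)$. The standing assumptions therefore hold whenever $X$ and $P$ are continuous with closed convex values having nonempty interior.

For instance, take $n=1$, $I=[0,3]$, and

$$X(t)=\{x\mid -t\le(2-t)_+x\le|t-1|\},\qquad P(t)=X(3-t),$$

where $s_+=\max\{s,0\}$. Since $P(t)=R$ on $[0,1]$, every feasible $x$ is constant there. The constraints at $0$ and $1$ force it to vanish and to touch the boundary. Similarly, every feasible $p$ vanishes on $[2,3]$ and touches the boundary. Neither problem is strictly feasible. The zero arcs, however, have contact sets $\{0,1\}$ and $\{2,3\}$, so Corollary 2 applies.

## 5. A Condition on Directions of Recession.

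The following condition refers only to the two state constraints.

$(O)$ For every $t$, no nonzero vector in $0^+X(t)$ is orthogonal to a nonzero vector in $0^+P(t)$.

**Theorem 3.** *Assume $(S_1)$–$(S_3)$ and $(O)$, and suppose $L$ and $M$ both have feasible arcs. Then $D_L\cap D_M=\emptyset$, so that (4.5) holds. Moreover,*

$$f_M^{\mathcal B}=f_L^\#\ \text{ on }\operatorname{dom}f_M^{\mathcal B},\qquad
f_L^{\mathcal B}=f_M^\#\ \text{ on }\operatorname{dom}f_L^{\mathcal B}. \tag{5.1}$$

**Proof.** Consider any subinterval $[a,b]$ and finite convex functions $\ell_0,\ell_1$ such that the dual problem on $[a,b]$, with end conditions $\operatorname{dom}m_0$ and $\operatorname{dom}m_1$, is feasible. We claim that no time is degenerate both for this problem and for the primal problem on $[a,b]$ with free ends. Taking $[a,b]=I$ with quadratic or linear $\ell_i$ will then give the theorem, by Theorem 2 and symmetry.

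We use induction on the integer

$$\lceil2(b-a)/\delta\rceil+(\text{number of dual ends that are not free}). \tag{5.2}$$

If $b-a\le\delta$, the primal problem has no degenerate times. Suppose then that $b-a>\delta$ and that $r$ is degenerate for both problems.

If the left dual end is free and $r<a+\delta/2$, then $a+\delta/2$ is also degenerate for both problems. Otherwise Proposition 3, applied on the short interval $[a,a+\delta/2]$, would make $r$ regular for one of them. The same reasoning applies on the right. We may thus assume that $r$ is at distance at least $\delta/2$ from each free dual end.

Proposition 2(b) gives nonzero vectors $\nu\in0^+P(r)$ and $e\in0^+X(r)$. The linear function defined by $\nu$ is bounded above on $R_L^-(r)$ and below on $R_L^+(r)$. The one defined by $e$ is bounded above on $R_M^-(r)$ and below on $R_M^+(r)$. We show that $e\cdot\nu=0$.

If $r=a$, then $R_L^-(r)=X(r)$, and $e\cdot\nu\le0$ follows at once. If $r>a$, put

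$$V(z)=\inf_y\{\ell_0(y)+f_L[a,r](y,z)\},\qquad
W(q)=\inf_p\{m_0(p)+f_M^{\mathcal B}[a,r](p,q)\}.$$

These functions are proper, by feasibility and (R1).

The problem on $[a,r]$ with the given left end and a free right end has a smaller index (5.2). Indeed, if the dual end at $b$ was free, the length has decreased by at least $\delta/2$. If it was not free, the second term has decreased. By induction, Proposition 5 applies on $[a,r]$ with terminal function $\omega(x)-c\cdot x$, for every $c$. Hence $\operatorname{cl}W=V^*$ by (4.4).

Since $\nu$ is bounded above on $\operatorname{dom}V=R_L^-(r)$, the set $\operatorname{dom}V^*$ contains a half-line in the direction $\nu$. This half-line lies in $\operatorname{cl}\operatorname{dom}W$. On the other hand, removing the final jump of a dual arc shows that

$$\operatorname{dom}W\subset R_M^-(r)+K_M(r).$$

The vector $e$ is nonpositive on $K_M(r)$, so it is bounded above on $\operatorname{dom}W$. Therefore $e\cdot\nu\le0$.

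The argument on the right gives the opposite inequality. If $r=b$, use $R_L^+(r)=X(r)$. If $r<b$, the corresponding functions $V_+,W_+$ of the initial states on $[r,b]$ satisfy $\operatorname{cl}W_+(q)=V_+^*(-q)$. As $\nu$ is bounded below on $\operatorname{dom}V_+$, the set $\operatorname{cl}\operatorname{dom}W_+$ contains a half-line in the direction $\nu$. But $e$ is bounded below on $\operatorname{dom}W_+\subset R_M^+(r)-K_M(r)$. Thus $e\cdot\nu\ge0$.

We have found $e\cdot\nu=0$, contrary to $(O)$. ∎

**Corollary 3.** *Assume $(S_1)$–$(S_3)$, and suppose $L$ and $M$ both have feasible arcs. Then (4.5) and (5.1) hold if $n=1$. They hold in any dimension if, for each $t$, at least one of $X(t)$ and $P(t)$ is bounded.*

Formula (5.1) covers every attainable endpoint pair, including those on the relative boundary of the attainable set.

## 6. Sharpness of the Disjointness Condition.

By Theorem 1, $D_L$ and $D_M$ are finite unions of closed intervals of positive length. Let $A$ and $B$ be two such subsets of $I$. For feasible problems, the inclusions $D_L\subset A$ and $D_M\subset B$ guarantee (4.5) if $A$ and $B$ are disjoint. For $n\ge2$ they guarantee it in no other case.

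**Theorem 4.** *Let $n\ge2$, and let $A,B\subset I$ be finite unions of closed intervals of positive length, with $A\cap B\ne\emptyset$. There is a Lagrangian satisfying $(S_1)$–$(S_3)$ such that $L$ and $M$ have feasible arcs, $D_L\subset A$, $D_M\subset B$, and all four relations (4.5) fail.*

**Proof.** First take $n=2$ and $I=[-3,2]$, and write $x=(u,y)$. Put

$$\mu(t)=(1-|t+1|)_+,\qquad\kappa(t)=(\min\{2t+6,-4t\})_+,$$

$$\alpha(t)=\operatorname{dist}(t,[-1,0]),\qquad\gamma(t)=|t+2|.$$

Define $L$ and $M$ by (4.7), with

$$\begin{aligned}
X(t)&=\{(u,y)\mid y\ge\mu(t)u-|t|,\ \ t_+y\le|t-1|\},\\
P(t)&=\{(p^1,p^2)\mid-\alpha(t)\le p^1+\kappa(t)p^2\le\gamma(t)\}.
\end{aligned}$$

Each system has continuous coefficients and can be satisfied strictly at every $t$, so the standing assumptions hold. The zero arcs are feasible. Their contact sets are $\{0,1\}$ for $L$ and $\{-2\}\cup[-1,0]$ for $M$. Corollary 1 gives

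$$D_L\subset[0,1],\qquad D_M\subset[-2,0]. \tag{6.1}$$

A feasible primal arc satisfies $dy=\kappa\,du$ and has cost $\int\gamma\,(du)^++\int\alpha\,(du)^-$. Since $\kappa=0$ on $[0,2]$, we have $y=y(0-)$ throughout that interval. The constraints at $0$ and $1$ force $y(0-)=0$. Consequently, for $-1<t<0$,

$$|t|(u(t)-1)\le y(t)\le4|t|\,|du|((t,0)).$$

Dividing by $|t|$ and letting $t\uparrow0$ gives $u(0-)\le1$. Since $\gamma\ge2$ on $[0,2]$, it follows that $J_L(x)\ge2(u(2)-1)$. For $z=(2,0)$, therefore,

$$(\operatorname{cl}f_L^{\mathcal B})(z,z)\ge2. \tag{6.2}$$

For $c\ge1$, consider the arc $x_c=z+c\xi$, where

$$\xi(t)=\begin{cases}(1,2),&-2\le t\le-1,\\ (|t|,2t^2),&-1\le t\le0,\\ (0,0),&\text{otherwise.}\end{cases}$$

Its jump at $-2$ is in the direction $(1,\kappa(-2))$, and $\gamma(-2)=0$. On $(-1,0)$ its velocity is $-c(1,\kappa)$, and $\alpha=0$. Thus $\int\sigma_{P(t)}(dx_c)=0$.

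Outside $(-1,0)$ we have $x_c(t)\in X(t)$. On that interval,

$$y_c(t)-\mu(t)u_c(t)+|t|=ct^2-|t|\ge-\frac1{4c}.$$

Hence $x_c(t)$ is always within $1/(4c)$ of $X(t)$. For any feasible dual arc $p$, integration by parts [1, Proposition 1] now gives

$$z\cdot p(2)-z\cdot p(-3)=\int x_c(t+)\,dp+\int p(t-)\,dx_c\le J_M(p)+\frac{\operatorname{Var}p}{4c}.$$

Let $c\to\infty$. Together with (6.2), this shows that at $(z,z)$

$$f_M^\#\le(f_M^{\mathcal B})^\#\le0<2\le\operatorname{cl}f_L^{\mathcal B}\le\operatorname{cl}f_L.$$

The last two relations in (4.5) fail. The first two are equivalent to them by conjugation, so they fail as well.

For general $A$ and $B$, there are $\tau$ and $\eta>0$ such that $[\tau-\eta,\tau+\eta]$ is interior to $I$, with its left half in one of the sets and its right half in the other. Exchanging $L$ and $M$ if necessary, suppose the left half lies in $B$. Make an increasing piecewise linear change of time that carries $[-3,2]$ onto $I$ and $-2,0,1$ to $\tau-\eta,\tau,\tau+\eta$. This preserves the costs associated with (4.7), and (6.1) gives the required inclusions. For $n>2$, replace $X(t)$ and $P(t)$ by their products with $R^{n-2}$. ∎

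## 7. Approximation and Extremality at Regular Times.

The attainment in (R3) does not extend to the setting of Theorems 2 and 3. For example, take $n=1$, $I=[0,2]$ and $X(t)=[0,1]-(t-1)_+$. Let $L$ be $+\infty$ unless $x\in X(t)$ and $v=0$. In that case let it equal $-\sqrt x$ for $t\le1$ and $0$ for $t>1$.

The only feasible primal arc is zero, and $\partial H(t,0,p)$ is empty for $t\le1$. The dual problem is feasible, with $P(t)=R$. By Corollary 3 there is no gap, so by (R1) no finite dual infimum is attained. In this example $D_L=I$.

Outside $D_L$, however, we retain the approximation by absolutely continuous arcs, the compactness underlying dual attainment, and the necessary condition of [1, Theorem 4]. No hypothesis on $D_M$ is needed.

**Theorem 5.** *Assume $(S_1)$–$(S_3)$, and suppose $L$ has a feasible arc. Let $\Omega=I\setminus D_L$, and let $Q\subset\Omega$ be compact.*

(a) *If $(x_0,x_1)\in\operatorname{ri}\operatorname{dom}f_L$, the infimum $f_L(x_0,x_1)$ is unchanged when arcs are required to be absolutely continuous, with values in $\operatorname{int}X(t)$, on a neighborhood of $Q$ in $I$.*

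(b) *Dual arcs with given endpoints and a given finite upper bound on $J_M$ are uniformly bounded, and have uniformly bounded variation, on a neighborhood of $Q$ in $I$.*

(c) *Let $x$ attain $f_L^{\mathcal B}(x_0,x_1)$, where*

$$(x_0,x_1)\in(\operatorname{ri}\operatorname{dom}f_L^{\mathcal B})\cap(X(t_0)\times X(t_1)).$$

*There is a function $p$ of locally bounded variation on $\Omega$ such that $x$ and $p$ satisfy the extended Hamiltonian condition on every compact interval of positive length in $\Omega$.*

**Proof.** Choose a partition $t_0=s_0<\dots<s_N=t_1$ whose interior points are in $\Omega$, such that certain short cells contained in $\Omega$ cover a neighborhood of $Q$. Put $F_k=f_L[s_{k-1},s_k]$. Apply Proposition 4 to the indicators of the sets $\operatorname{dom}F_k$. It gives points $\hat y_j$ with

$$(\hat y_{k-1},\hat y_k)\in\operatorname{ri}\operatorname{dom}F_k\quad\text{for every }k. \tag{7.1}$$

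(a) The pair $(x_0,x_1)$ is a convex combination of $(\hat y_0,\hat y_N)$, with positive weight, and another point of $\operatorname{dom}f_L$. By (1.2) we may therefore assume that (7.1) holds with $(\hat y_0,\hat y_N)=(x_0,x_1)$.

Take any feasible arc with these endpoints. Combine it, cell by cell and with a small weight, with feasible arcs joining the points $\hat y_j$. The total cost increases arbitrarily little, and the endpoint pair $e$ on each cell now lies in $\operatorname{ri}\operatorname{dom}F_k$.

On a short cell, let $\bar e$ be the endpoint pair of a strictly feasible arc, and write $e=(1-\lambda)e_\lambda+\lambda\bar e$. For small $\lambda>0$ we have $e_\lambda\in\operatorname{ri}\operatorname{dom}F_k$. By (R3) and continuity on the relative interior,

$$f_L^{\mathcal A}[s_{k-1},s_k](e_\lambda)=F_k(e_\lambda)\longrightarrow F_k(e).$$

Combine a nearly optimal absolutely continuous arc for $e_\lambda$ with the strictly feasible arc. The result is strictly feasible, has endpoints $e$, and has cost arbitrarily close to $F_k(e)$. Making this replacement on the covering cells proves (a).

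(b) Let $s$ be an interior regular time. Fix finitely many pairs of feasible arcs on $[t_0,s]$ and $[s,t_1]$, with all endpoints satisfying the state constraint, whose mismatches $w$ at $s$ are the vertices of a simplex about $0$. Adding (1.4) on the two intervals bounds each $-w\cdot p(s)$ from above. Hence $p(s)$ is uniformly bounded.

The endpoints of $p$ on each covering cell are thus bounded. Its cost on that cell is bounded above, because (1.4), with a fixed feasible primal arc, bounds its cost on the remaining intervals from below. Now apply (2.1).

(c) The function $f_L^{\mathcal B}$ is finite at a point of the relative interior of its domain. It is therefore proper and has a subgradient $(-p_0,p_1)$ there [7, Theorems 7.2 and 23.4]. Consequently,

$$f_L^\#(p_0,p_1)=x_1\cdot p_1-x_0\cdot p_0-J_L(x). \tag{7.2}$$

Adding a jump $w$ at either end of $x$ in the subgradient inequality gives $p_i\cdot w\le r_L(t_i,w)$. Thus $p_i\in P(t_i)$.

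Consider any partition whose interior points lie in $\Omega$. Its functions $F_k$ are proper. Otherwise (7.1) and [7, Theorem 7.2] would make $f_L$ take the value $-\infty$. Proposition 4 therefore gives vectors $q_j$, with $q_0=p_0$ and $q_N=p_1$, such that

$$\sum_kF_k^\#(q_{k-1},q_k)=f_L^\#(p_0,p_1). \tag{7.3}$$

By (7.2) and Fenchel's inequality, every cell satisfies

$$J_L(x;s_{k-1},s_k)+F_k^\#(q_{k-1},q_k)=x(s_k)\cdot q_k-x(s_{k-1})\cdot q_{k-1}. \tag{7.4}$$

Add Fenchel's inequalities along the fixed pairs of arcs used in (b), and use (7.3). This bounds the vector attached to a given time $s$ independently of the rest of the partition.

Choose a locally finite set $T\subset\Omega$ that contains $\Omega\cap\{t_0,t_1\}$ and cuts $\Omega$ into short cells. Exhaust $T$ by finite sets and pass to a diagonal subsequence of the associated vectors. We obtain limits $q_s$ for $s\in T$. On every cell of $T$, relation (7.4) persists with "$\le$", since $F_k^\#$ is lower semicontinuous.

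By (2.2) and (R3), each conjugate value is attained by a dual arc on its cell. Join these arcs to define $p$ on $\Omega$. On every finite union of consecutive cells, the joined arc gives "$\le$" in (1.4), and hence equality.

Given $[c,d]\subset\Omega$, take such a union that is a neighborhood of $[c,d]$ in $I$. Cutting at $c$ and $d$, and applying (1.4) to each part, gives equality on $[c,d]$. The values $p(c)$ and $p(d)$ satisfy the dual state constraint, since each is a right limit of a feasible arc or one of $p_0,p_1$. The conclusion follows from (R1). ∎

With $Q=I$, part (a) shows that $D_L=\emptyset$ implies the existence of a strictly feasible arc. The hypotheses of Theorems 3 and 3′ of [1] are thus exactly the two extreme cases $D_L=\emptyset$ and $D_M=\emptyset$ of the condition $D_L\cap D_M=\emptyset$.

## References

1. R. T. Rockafellar, Dual problems of Lagrange for arcs of bounded variation, in *Calculus of Variations and Control Theory*, Academic Press, 1976.
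2. R. T. Rockafellar, State constraints in convex control problems of Bolza, SIAM J. Control 10 (1972), 691–715.
3. T. Pennanen and A.-P. Perkkiö, Duality in convex problems of Bolza over functions of bounded variation, SIAM J. Control Optim. 52 (2014), 1481–1498.
4. C. Hermosilla and P. Wolenski, A characteristic method for fully convex Bolza problems over arcs of bounded variation, SIAM J. Control Optim. 57 (2019), 2873–2901.
5. E. Shindin and G. Weiss, Structure of solutions for continuous linear programs with constant coefficients, arXiv:1403.2186.
6. D. Drusvyatskiy and H. Wolkowicz, The many faces of degeneracy in conic optimization, arXiv:1706.03705.
7. R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.
8. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
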